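# Ordering items with imperfect features: the minimax rate of active preference learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Item features let a learner order many items from few pairwise comparisons, but they rarely explain an annotator's preferences exactly. We determine how well items can be ordered in this situation. The items are arbitrary points in $d$ dimensions, the annotator is arbitrary, and $\nu$ denotes the error of the best linear ordering. For any fixed $\eta>0$, we give an active learner whose expected error after $T\ge\tilde\Omega(d)$ comparisons is at most
$$(1+\eta)\,\nu+\tilde O\!\left(\frac{d\sqrt\nu}{T}+\frac{d}{T^2}\right).$$
The hidden factors are polylogarithmic in $T$, $d$, the number of items and the numerical range of features and weights. All three terms are necessary, even for noiseless annotators and for learners with per-item parameters. Matching the best linear ordering up to a factor $1+\eta$ therefore takes $\tilde\Theta(d/\sqrt\nu)$ comparisons, against $d/\nu$ under uniform sampling. With exact features, error $\epsilon$ takes $\tilde\Theta(d+\sqrt{d/\epsilon})$ comparisons. The proof rests on a new counting bound for linear orderings.

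## 1 Introduction

When comparisons are made by experts, a learner can often afford far fewer comparisons than there are items. It must then rely on item features to place items that no annotator has seen. Bergström et al. (2024) study this problem for a logistic preference model and propose the sampling rule GURO. Their analysis assumes that scores are exactly linear in the features. Their experiments with human annotators show that this assumption fails: on two of three datasets, purely contextual models improve quickly and then stall. They respond with a *hybrid* model that adds one parameter per item. They give no guarantee for it, and they leave lower bounds open. What, then, is the smallest ordering error attainable when the features are imperfect?

For arbitrary item sets, existing theory offers two answers. One can ignore the features and spend a near-linear number of comparisons in the number of items $n$ (Ailon, 2012; Ailon et al., 2014). Or one can treat pairs as examples in a classification problem. The error then has an additive term $d/T$, which active learning cannot improve for general halfspaces (Dasgupta, 2004; Hanneke and Yang, 2015). We show that ordering is polynomially easier than classification.

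**Contributions.** We prove upper and lower bounds on the ordering error that match up to logarithmic factors and a factor $1+\eta$ on $\nu$ (Section 4). They require no distributional assumption on the items and no model of the annotator. The table gives the resulting worst-case numbers of comparisons, without logarithmic factors.

| Goal | Uniform sampling | Earlier active bounds | This work (tight for large $n$) |
|---|---|---|---|
| Error $\epsilon$, exact features | $d/\epsilon$ | $\min\{n,\ d/\epsilon\}$ | $d+\sqrt{d/\epsilon}$ |
| Error $(1+\eta)\nu$, imperfect features | $d/\nu$ | $\min\{n,\ d/\nu\}$ | $d/\sqrt\nu$ |

The two rows show a cost of misspecification beyond the error floor $\nu$. A misspecification no larger than the target error raises the budget by a factor of up to $\sqrt d$. Our algorithm does not need to know $\nu$ (Section 5). It yields guarantees for the hybrid model and for new items (Section 5.1).

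## 2 Ordering items with imperfect features

Each item $i\in\mathcal I=\{1,\dots,n\}$ has a known feature vector $x_i\in\mathbb R^d$. In each of $T$ rounds, the learner chooses a pair $i<j$ and observes an answer $C_{ij}\in\{0,1\}$. The answer is drawn independently from an unknown law that depends only on the pair. These laws are arbitrary, so the annotator may be noisy, intransitive or consistently wrong.

The learner returns a *comparison function* $h$, which declares a winner in every pair. Its error is
$$L(h)=\binom n2^{-1}\sum_{i<j}P\big(h(i,j)\ne C_{ij}\big).$$
This is the population version of the held-out error used by Bergström et al. (2024). Let $\operatorname{dist}(h,h')$ be the fraction of pairs on which $h$ and $h'$ differ. Then
$$|L(h)-L(h')|\le \operatorname{dist}(h,h')\le L(h)+L(h').\tag{1}$$

If there is a true ordering, we write $R(h)$ for the distance from $h$ to it, the normalized Kendall's Tau distance. For a noiseless annotator, $R=L$. Our main example is the hybrid Bradley–Terry model
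$$P(C_{ij}=1)=\sigma(y_i-y_j),\qquad y_i=\theta_*^\top x_i+\zeta_i,\tag{2}$$
where $\sigma$ is the logistic function and the residuals $\zeta_i$ are arbitrary.

A *linear ordering* sorts the items by $\theta^\top x_i$ for some $\theta$ that produces no ties. Given a class $\mathcal H$ of linear orderings, we let $\nu=\min_{h\in\mathcal H}L(h)$ and fix a minimizer $h_*$.

## 3 Related work

**Active preference learning:** Ailon (2012) and Ailon et al. (2014) compete with the best permutation under arbitrary annotators using $n\operatorname{polylog}n$ comparisons. The latter also consider linear orderings, with bounds that remain at least linear in $n$. We borrow their scheme of repeatedly improving a reference ordering. Jamieson and Nowak (2011) study exact recovery with features when the true ordering is drawn uniformly from the realizable ones; see Bodini (2026) for a reassessment of their bound. Ge et al. (2024), Bergström et al. (2024) and Zhao and Jun (2026) assume a well-specified linear model. Models with both covariates and item effects have been analyzed under passive sampling (Luo et al., 2026).

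**Active classification:** For a class of dimension $d$ and star number $s$, excess error $\epsilon$ is attainable with $\tilde O(d\nu^2/\epsilon^2+d\min\{s,1/\epsilon\})$ labels (Hanneke, 2025; see also Hanneke and Yang, 2015). For linear orderings, $s$ can grow linearly with $n$ already when $d=3$. Competitive algorithms (Price and Zhou, 2023; Zhou et al., 2025) approach the optimal number of queries but do not say what that number is.

The closest geometric result is due to Kane et al. (2017). They show that comparisons make a *single* halfspace learnable at an exponential rate when precision is bounded, and not otherwise. Hopkins et al. (2020) extend this to stochastic noise. An ordering consists of many nested halfspaces, and Theorem 2 below rules out an exponential rate for it.

**Techniques:** Lemma 1 follows the fingerprint method of Kleitman and Winston (1982). It uses a log-determinant potential familiar from linear bandits (Abbasi-Yadkori et al., 2011), and its form resembles the counting bound for linear codes of Khanna et al. (2024). Lemma 2 uses multiplicative updates (Littlestone, 1988; Littlestone and Warmuth, 1994). The idea of first isolating a small region and then learning inside it also appears in Hanneke (2025).

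## 4 How well can imperfect features order items?

We make one assumption.

**Assumption 1 (Finite precision).** Every $x_i$ lies in $\{-N,\dots,N\}^d$. The class $\mathcal H$ is a known nonempty set of linear orderings, each induced by some $\theta\in\{-N,\dots,N\}^d$.

Our bounds depend on $n$ and $N$ only through
$$\Lambda=\lceil\log_2(4ndN^2T)\rceil .$$
Real-valued problems reduce to this one by rounding. If $\|x_i\|\le Q$, $\|\theta\|\le S$ and the linear scores are $\gamma$-separated, then $N$ polynomial in $d$ and $SQ/\gamma$ preserves the ordering. Ties can be broken with one extra coordinate. Some such assumption is needed: with unbounded precision, the error can be of order $d/T$ even when $\nu=0$ (Appendix C.2).

We first describe the linear orderings that lie near a given ordering. Let $F_h(t)$ be the set of the $t$ lowest items under $h$. Define the *cut distance* and its balls by
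$$w(h,\pi)=\max_{0\le t\le n}|F_h(t)\,\triangle\,F_\pi(t)|,\qquad \mathcal H(\pi,u)=\{h\in\mathcal H: w(h,\pi)\le u\}.$$
Given a reference ordering $\pi$, the items in $X_h(t)=F_h(t)\triangle F_\pi(t)$ are said to *cross* the cut $t$. An *envelope of width $W$* is a list of item sets $(E_0,\dots,E_n)$, each of size at most $W$. It *covers* $h$ if $X_h(t)\subseteq E_t$ for all $t$.

**Lemma 1 (Envelope lemma).** *For every ordering $\pi$ and all $W\ge u\ge1$, there is a family of at most*
$$\exp\!\big(C\Lambda^3\,d\,u/W\big)$$
*envelopes of width $W$ such that every $h\in\mathcal H(\pi,u)$ is covered by one of them. Here $C$ is an absolute constant.*

Describing a linear ordering exactly takes about $d\Lambda$ bits. The lemma says that describing its crossings with slack $W/u$ is cheaper by that same factor, up to logarithms. This holds for all cuts at once, however unevenly the scores are spaced.

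**Theorem 1 (Upper bound on the ordering error).** *There is an absolute constant $C$ with the following property. Under Assumption 1, let $\eta\in(0,1]$ and $T\ge\Lambda^C(d+\eta^{-2})$. For every annotator, Algorithm 1 makes at most $T$ comparisons and returns $\hat h$ with*
$$\mathbb E\,L(\hat h)\le(1+\eta)\,\nu+\frac{\Lambda^C}{\eta^2}\left(\frac{d\sqrt\nu}{T}+\frac d{T^2}\right).$$

**Theorem 2 (Lower bound on the ordering error).** *There is an absolute constant $c>0$ with the following property. Let $T\ge d\ge3$ and $\bar\nu\in[0,1/4]$. Consider the instances that satisfy Assumption 1 with $n,N\le T^{O(1)}$, have a noiseless transitive annotator, and have $\nu\le\bar\nu$. For every learner that makes $T$ comparisons, one of these instances has*
$$\mathbb E\,R(\hat h)\ge\nu+c\left(\frac{d\sqrt{\bar\nu}}{T}+\frac d{T^2}\right),$$
*and one of them has $\mathbb E\,R(\hat h)\ge c\bar\nu$.*

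The proofs are in Appendices B and C. Together, the theorems show that the minimax error at misspecification level $\bar\nu$ is
$$\tilde\Theta\big(\bar\nu+d\sqrt{\bar\nu}/T+d/T^2\big).$$
Theorem 2 allows any comparison function as output, so it applies to hybrid models.

To interpret the rate, write its last two terms as $(d/T)(\sqrt\nu+1/T)$. The first factor is the passive learning rate. The second is the fraction of pairs to which an active learner can confine its attention. This fraction cannot fall below $1/T$, because a group of $n/T$ neighboring items may never be examined. Nor can it fall below $\sqrt\nu$. The annotator can scramble a group of $n\sqrt\nu$ items at a cost of only $\nu$, and comparisons within the group then give no hint about which of its members belong far outside it.

## 5 Zooming with envelopes for ordering (ZEO)

Lemma 1 suggests a multiscale search. While the region under study is large, wide envelopes suffice, and there are few of them. As the region shrinks, the envelopes become more numerous, but each sample becomes proportionally more informative. The next lemma makes this trade-off precise.

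Let $\Omega$ be a finite set in which querying $e$ returns an independent label with law $\mathrm{Bernoulli}(p(e))$. For $D\subseteq\Omega$, define
$$\ell(D)=\sum_{e\in D}(1-p(e))+\sum_{e\notin D}p(e).$$
A family $\mathcal D$ of subsets of $\Omega$ is *$(A,\rho_0)$-enveloped* if two conditions hold:

- $\ln|\mathcal D|\le A/\rho_0$.
- For each $\rho\ge\rho_0$, there is a family $\mathcal C_\rho$ of sets of size at most $\rho$, with $\ln|\mathcal C_\rho|\le A/\rho$, such that each $D\in\mathcal D$ is contained in some member of $\mathcal C_\rho$.

**Lemma 2 (Zooming lemma).** *Let $\mathcal D$ be $(A,\rho_0)$-enveloped, $J=\lceil\log_2(2|\Omega|)\rceil$, $\eta\in(0,1]$ and $m\ge1$. There is a procedure, Zoom, that makes at most $(J+1)m$ queries and returns $\hat D\subseteq\Omega$ such that, for every $D\in\mathcal D$,*
$$\mathbb E\,\ell(\hat D)\le(1+\eta)\,\ell(D)+\eta\,\ell(\emptyset)+\frac{14J^2A}{\eta^2m}.$$

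We use Zoom first on (item, cut) pairs to reduce the cut distance, and then on item pairs to reduce the error.

> **Algorithm 1 (ZEO).** The details of each step are in Appendix B.3.
>
> 1. Grow a partial quicksort tree, so that any item can be placed in a small bucket with $O(\Lambda)$ comparisons.
> 2. Take any $\pi_0\in\mathcal H$ and let $u_k=n2^{-k}$. For $k<\lceil\log_2T\rceil$, use Zoom to learn the bucket boundaries within $\mathcal H(\pi_k,u_k)$, and fit $\pi_{k+1}$ to them.
> 3. For each $k$, alternate between Zoom on item pairs and projection onto $\mathcal H(\pi_k,u_k)$. This gives a candidate $g_k$.
> 4. Test the candidates on the pairs where they disagree, and return the winner.

**Computational complexity:** The algorithm enumerates $\mathcal H$, which may be exponentially large in $d$. Our results concern the number of comparisons only.

### 5.1 Guarantees for in- and out-of-sample ordering

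In model (2), repeating comparisons separates annotator noise from misspecification.

**Corollary 1 (Hybrid model).** *Assume (2) with distinct scores, and let $\nu_0=\min_{h\in\mathcal H}R(h)$. Given $\Delta\in(0,1/2)$, let $\phi$ be the fraction of pairs with $|\sigma(y_i-y_j)-1/2|<\Delta$. For fixed $\eta$ and $T\Delta^2\ge\tilde\Omega(d)$, a learner achieves*
$$\mathbb E\,R(\hat h)\le(1+\eta)\nu_0+3\phi+\tilde O\!\left(\frac{d\sqrt{\nu_0+\phi}}{T\Delta^2}+\frac d{(T\Delta^2)^2}\right).$$

Theorem 1 already orders every item in the pool, although most are never compared when $n\gg T$. To order items whose features were unavailable during training, we return a weight vector.

**Corollary 2 (New items).** *Let the pool consist of $n$ independent draws from a population of items with features in $\{-N,\dots,N\}^d$. Let $L_{\rm pop}(\theta)$ be the error of $\theta$ on two fresh items, with ties broken at random, and let $\nu_{\rm pop}$ be its minimum over $\{-N,\dots,N\}^d$. For fixed $\eta$ and $T\ge\tilde\Omega(d)$, a learner returns $\hat\theta$ with*
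$$\mathbb E\,L_{\rm pop}(\hat\theta)\le(3+\eta)\nu_{\rm pop}+\tilde O\!\left(\frac{d\sqrt{\nu_{\rm pop}}}T+\frac d{T^2}+\frac dn\right).$$

Both are proved in Appendix D.

## 6 Conclusion

We have determined the minimax error of active ordering with imperfect linear features, up to logarithmic factors. For every item set of bounded precision, adaptive comparisons reduce the term $d/T$ by a factor of about $\sqrt\nu+1/T$. In the worst case, no learner does better.

Several questions remain. We have not determined the optimal dependence on $\eta$, so the order of the *excess* error is open when it is much smaller than $\nu$. We also make no optimality claim for the dependence on $\Delta$ in Corollary 1 or the factor 3 in Corollary 2. Finally, it is open whether a polynomial-time rule attains the rate $d/T^2$ with exact features.

## A Notation

We write $[t]=\{1,\dots,t\}$ and $p(D)=\sum_{e\in D}p(e)$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $\Lambda$. Assumption 1 gives $\ln|\mathcal H|\le d\Lambda$.

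"With high probability" means with probability at least $1-2^{-C'\Lambda}$, where $C'$ can be made as large as needed by enlarging sample sizes by constant factors. We choose $C'$ so that all such events hold together with probability at least $1-T^{-2}$.

## B Proofs of Lemma 1, Lemma 2 and Theorem 1

### B.1 Proof of Lemma 1

Number the items so that $F_\pi(t)=[t]$. If $W<80000\Lambda u$, use the envelopes $(X_h(t))_t$ themselves. There are at most $e^{d\Lambda}$ of them, which is within the claimed bound. From now on, let $W\ge80000\Lambda u$.

It suffices to cover the upward crossers $X_h(t)\cap[t]$ by sets of size at most $W/2$. Downward crossers are handled by reversing $\pi$ and negating $\theta$, and we then take unions. We prove the following claim.

> **Halving claim.** Let $S\ge40000\Lambda u$, and fix sets $U_t\subseteq[t]$ of size at most $S$. There are $\exp(O(\Lambda^3du/S))$ lists of sets $U'_t\subseteq U_t$, each set of size at most $S/2$, with the following property. Whenever $h\in\mathcal H(\pi,u)$ has its upward crossers in $(U_t)_t$, it also has them in one of the lists $(U'_t)_t$.

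Start from $U_t=[t]$ and apply the claim for $S=n,n/2,\dots$ as long as $S>W/2$. The exponents form a geometric series with sum $O(\Lambda^3du/W)$, which proves the lemma.

To prove the claim, set
$$\gamma=5000\Lambda u/S\le1/8,\qquad\beta=200\gamma,$$
and let $g$ be the power of two in $[16u,32u)$. A *scale* is a power of two in $[1,2dN^2]$. There are at most $\Lambda$ scales.

**Step 1. Chains.** For each cut $t$, list $U_t$ in decreasing order. Split it into consecutive groups $G_1,\dots,G_k$ of size $g$, with fewer than $g$ items left over. Thus $G_1$ is nearest to the cut.

A *chain* is a sequence $\xi$ with $\xi_l\in G_l$. We draw it so that its entries are uniform and pairwise independent, using a sample space of size less than $4n^2$. For instance, take a random affine function over a binary field of size in $[n,2n)$, and index $\xi_l$ by the first $\log_2g$ bits of its value at the $l$-th field element. For $2\le l\le k$, put $v_l=x_{\xi_l}-x_{\xi_{l-1}}$.

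**Step 2. A potential.** Consider a quadratic $Q(\vartheta)=\min Q+(\vartheta-\hat\vartheta)^\top V(\vartheta-\hat\vartheta)$ with $V\succ0$, and define
$$\Psi(Q)=\min Q+\beta\ln\det V.$$
By the Sherman–Morrison formula and the determinant lemma, adding $\kappa(\vartheta^\top v-b)^2$ to $Q$, with $\kappa>0$, increases $\Psi$ by
$$\frac{\kappa(\hat\vartheta^\top v-b)^2}{1+\kappa\lambda}+\beta\ln(1+\kappa\lambda)\ \ge 0,\qquad\text{where }\lambda=v^\top V^{-1}v.\tag{3}$$

**Step 3. Suspects.** Given $Q$, a cut, a chain and a scale $s$, let
$$Q_j(\vartheta)=Q(\vartheta)+\sum_{2\le l<j,\ \ l\equiv j\ (\mathrm{mod}\ 2)}(\vartheta^\top v_l/s)^2 .$$
An index $j\in\{3,\dots,k\}$ is *flagged* if, for some scale $s$,
$$\Psi(Q_j)\le\Psi(Q)+18\quad\text{and}\quad\Psi(Q_{j+2})>\Psi(Q_j)+\gamma.$$
For each scale and parity, $\Psi(Q_j)$ is nondecreasing in $j$. So at most $18/\gamma+1\le19/\gamma$ indices meet this condition, and each chain has at most $38\Lambda/\gamma$ flagged indices.

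An item $i\in U_t$ is a *suspect* in any of three cases:

- It is left over.
- It lies in $G_1\cup G_2$.
- It lies in some $G_j$ and $P(j\text{ is flagged}\mid\xi_j=i)\ge1/2$.

Each suspect of the last kind contributes at least $1/(2g)$ to the expected number of flagged indices. The number of suspects at a cut is therefore at most
$$3g+76g\Lambda/\gamma\le77g\Lambda/\gamma\le S/2.$$
The suspects depend only on $Q$ and on the fixed sets $U_t$.

**Step 4. A crosser that is not a suspect has a good chain.** Fix $h$ as in the claim, with weight vector $\theta$, and let $q(r)$ be its $r$-th smallest score. Suppose that an upward crosser $i$ of the cut $t$ is not a suspect. Then $i\in G_j$ for some $j\ge3$.

Let $a=\max G_{j-1}$, so that $G_1,\dots,G_{j-2}\subseteq(a,t]$. Put $s_0=q(t)-q(a)\ge1$, and let $s$ be the scale in $(s_0/2,s_0]$. Condition on $\xi_j=i$. Every item of the other groups still belongs to the chain with probability $1/g$.

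With probability at least $1-2u/g$, none of $\xi_1,\dots,\xi_{j-1}$ crosses $a$ or $t$. On this event, $\xi_{j-1}$ has score at most $q(a)$, while $\xi_1,\dots,\xi_{j-2}$ have scores in $(q(a),q(t)]$. The score of $i$ exceeds $q(t)$, so
$$\theta^\top v_j\ge s.\tag{4}$$

Let $n_r$ count the indices $2\le l\le j-2$ for which exactly one of $\xi_{l-1},\xi_l$ lies in $F_h(r)$. On the same event,
$$\sum_{l=2}^{j-2}|\theta^\top v_l|=\sum_{r=a}^{t-1}\big(q(r+1)-q(r)\big)\,n_r .$$
The chain is monotone under $\pi$. Hence $n_r\le1+2c_r$, where $c_r$ counts the crossers of $r$ among $\xi_1,\dots,\xi_{j-2}$. Since $\mathbb E[c_r\mid\xi_j=i]\le u/g$, Markov's inequality shows that $\sum_{r=a}^{t-1}(q(r+1)-q(r))\,2c_r\le s_0$, except with probability at most $2u/g$. When both events hold, $\sum_{l=2}^{j-2}|\theta^\top v_l|\le2s_0<4s$, and so
$$\sum_{l=2}^{j-2}(\theta^\top v_l/s)^2\le16.\tag{5}$$

The two failure probabilities add up to at most $4u/g\le1/4$. The index $j$ is flagged with probability less than $1/2$. Thus some chain satisfies (4) and (5) and leaves $j$ unflagged.

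**Step 5. Updating.** Start from $Q(\vartheta)=\|\vartheta\|_2^2/(dN^2)$. While some upward crosser of some cut is not a suspect, take the chain from Step 4 and replace $Q$ by
$$Q_j(\vartheta)+144\,(\vartheta^\top v_j-\theta^\top v_j)^2/s^2 .$$
By (5), this increases $Q(\theta)$ by at most 16.

We show that it increases $\Psi$ by at least 18. If $\Psi(Q_j)>\Psi(Q)+18$, this follows from (3). Otherwise, since $j$ is unflagged, (3) gives
$$\frac{\mu^2}{1+\lambda}+\beta\ln(1+\lambda)\le\gamma,$$
where $\mu=\hat\vartheta^\top v_j/s$ and $\lambda=v_j^\top V^{-1}v_j/s^2$ are computed from $Q_j$. Hence $\lambda\le e^{1/200}-1<1/144$ and $|\mu|\le1/2$. By (3) and (4), the last term of the update raises $\Psi$ by at least $144\cdot\frac14\cdot\frac12=18$.

**Step 6. Counting.** Suppose that $M\ge1$ updates have been made. Initially $\min Q=0$, and now $\min Q\le Q(\theta)\le1+16M$. Each update adds at most $4dN^2(n+144)$ to the trace of $V$, so $\ln\det V$ has grown by $O(d(\Lambda+\ln M))$. Therefore
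$$18M\le1+16M+O\big(\beta d(\Lambda+\ln M)\big).$$
Since $M\le2M-1$, we get $M=O(\beta d(\Lambda+\ln M))$. As $\beta\le25$, this forces $\ln M=O(\Lambda)$, and hence
$$M=O(\beta d\Lambda)=O(\Lambda^2du/S).$$

The process therefore stops, and the last bound also holds when $M=0$. At termination, all upward crossers are suspects, and we let $U'_t$ be the set of suspects at $t$.

An update is determined by the cut, the chain, $j$, $s$ and the integer $\theta^\top v_j$. There are $2^{O(\Lambda)}$ choices for these. So the final $Q$, and with it the list $(U'_t)_t$, takes at most $\exp(O(\Lambda^3du/S))$ values as $h$ varies. ∎

### B.2 Proof of Lemma 2

Fix $D\in\mathcal D$ and let $\alpha=\eta/(2J)$.

**Step 1. Shrinking the region.** Start with $U=\Omega$. While $|U|>2\rho_0/\alpha$, run the following stage. Set $\rho=\alpha|U|/2$ and give each member of $\mathcal C_\rho$ weight 1. Then, for $r=1,\dots,m$:

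1. Let $U_r$ consist of those $e\in U$ for which the sets containing $e$ carry at least an $\alpha$ fraction of the total weight.
2. Query a uniformly random $e\in U$.
3. If its label is 1 and $e\notin U_r$, double the weight of every set containing $e$.

At the end of the stage, replace $U$ by $U_r$ for a uniformly random $r$. Every set has size at most $\rho$, so $|U_r|\le\rho/\alpha=|U|/2$. There are thus at most $J$ stages.

Within a stage, let $M$ be the number of labels equal to 1, and let $M_D$ be the number of doublings caused by elements of $D$. The final total weight is at most $|\mathcal C_\rho|(1+\alpha)^M$. A set containing $D$ has weight at least $2^{M_D}$. Hence
$$M_D\ln2\le A/\rho+\alpha M.$$
Take expectations and multiply by $|U|/m$. This shows that the expected $p$-mass of $D$ discarded in the stage is at most $\big(2A/(\alpha m)+\alpha\,p(\Omega)\big)/\ln2$. Since $p(\Omega)=\ell(\emptyset)$, the final region satisfies
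$$\mathbb E\,p(D\setminus U)\le\frac{6J^2A}{\eta m}+\eta\,\ell(\emptyset).\tag{6}$$

**Step 2. Learning inside the region.** If $U$ is empty, return $\emptyset$. Otherwise, give each member of $\mathcal D$ weight 1 and query $m$ uniformly random elements of $U$. After each query, divide by $1+\eta$ the weight of every set whose indicator disagrees with the label.

Let $f_r$ be the fraction of the weight that errs in round $r$, and let $M'_D$ be the number of errors of $D$. Comparing the weight of $D$ with the total weight gives
$$(1+\eta)^{-M'_D}\le|\mathcal D|\exp\Big(-\tfrac\eta{1+\eta}\sum_rf_r\Big),$$
so $\sum_rf_r\le(1+\eta)M'_D+2\ln|\mathcal D|/\eta$.

Draw $D'$ according to the weights at the start of a uniformly random round, and return $\hat D=D'\cap U$. Write $\ell_U$ for the loss restricted to $U$. Given $U$,
$$\mathbb E\,\ell_U(\hat D)\le(1+\eta)\ell_U(D)+\frac{2|U|\ln|\mathcal D|}{\eta m}\le(1+\eta)\ell_U(D)+\frac{8JA}{\eta^2m}.$$
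Outside $U$, the loss of $\hat D$ is $p(\Omega\setminus U)\le\ell_{\Omega\setminus U}(D)+p(D\setminus U)$. Adding the two parts and using (6) proves the lemma. ∎

### B.3 Proof of Theorem 1

Let $m=\lfloor T/\Lambda^{C_1}\rfloor$ for a sufficiently large constant $C_1$. We use the following published result.

> **Quicksort on tournaments** (Ailon, Charikar and Newman, 2008). On any tournament, quicksort with uniformly random pivots returns an ordering whose expected number of disagreements with the tournament is at most three times the minimum over all orderings.

**Step 1. Buckets.** In Steps 1 and 2, we ask about each pair at most once and store the answer. The answers thus come from a fixed random tournament, whose expected distance from $h_*$ is $\nu$.

Start with a single bucket $\mathcal I$ and perform $O(\Lambda)$ rounds. In each round, draw $m$ uniformly random items and find their buckets by comparing them with the earlier pivots. Every bucket that receives a draw takes the first one as its pivot. It splits into the items below the pivot, the pivot itself, and the items above it.

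The buckets are never listed explicitly. Finding the bucket of a given item costs $O(\Lambda)$ comparisons, and there are $B=O(\Lambda m)$ buckets at the end.

Put $\omega_0=3n/m$. A bucket of size at least $\omega_0$ receives no draw with probability at most $e^{-3}<1/12$. In any triple of items, at most two members keep the other two together when used as the pivot. A split therefore keeps together at most $2/3$ of a bucket's pairs in expectation. So the expected number of pairs that share a bucket of size at least $\omega_0$ shrinks by a factor $3/4$ per round. With high probability, every final bucket has size at most $\max\{1,\omega_0\}$.

For the analysis, complete this run of quicksort to an ordering $\tau$. By the quoted result and the triangle inequality, $\mathbb E\operatorname{dist}(\tau,h_*)\le4\nu$. If $|F_\tau(t)\triangle F_{h_*}(t)|=2r$, then $r$ items cross in each direction, and they form $r^2$ inverted pairs. Jensen's inequality now gives $\mathbb E\,w(\tau,h_*)\le3n\sqrt\nu$. Define $\omega=\omega_0+w(\tau,h_*)$, so that
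$$\mathbb E\,\omega/n\le3/m+3\sqrt\nu.\tag{7}$$

Let $P_b=F_\tau(t_b)$ be the union of the first $b$ buckets, for $0\le b\le B$. Every cut $t$ is within $\omega_0$ of some $t_b$.

We can also *test* any $2^{O(\Lambda)}$ given sets $F$ against all the $P_b$, by locating $O(\Lambda m)$ fresh random items. By Chernoff bounds, with high probability every resulting estimate $\hat e$ of $e=|P_b\triangle F|$ satisfies
$$e/2-\omega_0\le\hat e\le2e+\omega_0.\tag{8}$$

**Step 2. Halving the cut distance.** Condition on Step 1 and on $\tau$. Suppose we hold $\pi\in\mathcal H$ and a number $u\ge10^4\omega$ with $w(\pi,h_*)\le u$. We construct $\pi'\in\mathcal H$ such that $w(\pi',h_*)\le u/2$ with high probability. If $u<2$, then $\pi=h_*$ and we keep it. Otherwise, number the items by $\pi$.

For each $b$, let $t'_b$ minimize the estimate of $|P_b\triangle[t]|$ over $t$. We have $|P_b\triangle[t_b]|\le u+\omega$, so (8) gives $|P_b\triangle[t'_b]|\le5u$. In particular, $|t_b-t'_b|\le5u$.

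Maintain a set $\mathcal S$ of unresolved indices $b$, which initially contains all of them. Let $\Omega=\mathcal I\times\mathcal S$, and give $(i,b)$ the label 1 exactly when $i\in P_b\triangle[t'_b]$. One label costs $O(\Lambda)$ comparisons. Let $\mathcal D$ consist of the sets
$$\{(i,b)\in\Omega:\ i\in F_h(r_b)\triangle[t'_b]\},$$
where $h\in\mathcal H(\pi,u)$ and the cuts $r_b$ satisfy $|r_b-t'_b|\le5u$. Then $\ln|\mathcal D|\le(d+B+1)\Lambda$.

Let $t_b^\pm=t'_b\pm\lceil5u\rceil$, truncated to $[0,n]$. The sets $F_h(t)$ are nested, so
$$F_h(r_b)\triangle[t'_b]\ \subseteq\ X_h(t_b^-)\cup X_h(t_b^+)\cup(t_b^-,t_b^+].$$
An envelope of width $W\ge u$ that covers $h$ thus gives a superset of size at most $(2W+12u)|\mathcal S|\le14W|\mathcal S|$. By Lemma 1, $\mathcal D$ is $(A,\rho_0)$-enveloped with
$$\rho_0=14u|\mathcal S|,\qquad A=O\big(\Lambda^3(d+B)u|\mathcal S|\big).$$

The member of $\mathcal D$ with $h=h_*$ and $r_b=t_b$ has loss at most $\omega|\mathcal S|$. Also, $\ell(\emptyset)\le5u|\mathcal S|$. Run Zoom with accuracy $10^{-4}$ and a sufficiently large sample size $O(\Lambda^5(d+B))$. The sets $\hat P_b=[t'_b]\triangle\{i:(i,b)\in\hat D\}$ then satisfy
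$$\mathbb E\sum_{b\in\mathcal S}|\hat P_b\triangle P_b|\le10^{-3}u|\mathcal S|.$$

Test these sets. If the estimate for $b$ is at most $u/100$, keep $\hat P_b$ and remove $b$ from $\mathcal S$. By (8), this happens whenever $|\hat P_b\triangle P_b|\le u/250$. Markov's inequality shows that $|\mathcal S|$ at least halves in expectation. After $O(\Lambda)$ repetitions, $\mathcal S$ is empty with high probability. By (8) again, every kept set satisfies
$$|\hat P_b\triangle F_{h_*}(t_b)|\le2(u/100+\omega_0)+\omega\le u/40.$$

Choose $\pi'\in\mathcal H$ and cuts $r_b$ with $|\hat P_b\triangle F_{\pi'}(r_b)|\le u/40$ for all $b$. Such a choice exists, because $h_*$ qualifies. Then $|F_{\pi'}(r_b)\triangle F_{h_*}(t_b)|\le u/20$. This implies $|r_b-t_b|\le u/20$, and hence $|F_{\pi'}(t_b)\triangle F_{h_*}(t_b)|\le u/10$. Every cut is within $\omega_0$ of some $t_b$, so
$$w(\pi',h_*)\le u/10+2\omega_0\le u/2.$$

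The algorithm does not know $\omega$. It applies this construction to $(\pi_k,u_k)$ for every $k<\lceil\log_2T\rceil$, and keeps $\pi_k$ whenever the construction does not complete. Let $k_*$ be the first $k$ with $u_k<10^4\omega$. Since $\omega\ge n/T$, we have $k_*\le\lceil\log_2T\rceil$. Induction from $w(\pi_0,h_*)\le n$ gives, with high probability,
$$h_*\in\mathcal H(\pi_{k_*},u_{k_*})\quad\text{and}\quad u_{k_*}<10^4\omega.\tag{9}$$

**Step 3. From cut distance to ordering error.** From now on, all answers are fresh. Put $\eta'=\eta/24$. For each $k$, write $u=u_k$ and $\mathcal H'=\mathcal H(\pi_k,u)$. If $u<2$, set $g_k=\pi_k$.

Otherwise, start from the reference $\pi=\pi_k$. Let $\Omega$ be the set of item pairs, with label 1 when the annotator disagrees with $\pi$. Identify each comparison function with the set of pairs on which it differs from $\pi$. Then $\ell=\binom n2L$, the empty set corresponds to $\pi$, and we take $\mathcal D=\mathcal H'$.

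Number the items by $\pi$. If $h$ inverts the pair $i<j$, then $i$ or $j$ crosses the cut $\lfloor(i+j)/2\rfloor$. An item and a cut determine at most two such pairs. So an envelope of width $W$ gives a set of at most $2nW$ pairs that contains all inversions of every ordering it covers.

Since $\pi\in\mathcal H'$, we have $\mathcal H'\subseteq\mathcal H(\pi,2u)$. By Lemma 1, $\mathcal D$ is $(A,4nu)$-enveloped with $A=O(\Lambda^3dnu)$.

Run Zoom with parameters $\eta'$ and $m$ to get a comparison function $g$. Replace $\pi$ by the member of $\mathcal H'$ closest to $g$ in $\operatorname{dist}$. Do this $2\Lambda+1$ times, and let $g_k$ be the last $g$.

Suppose that $h_*\in\mathcal H'$. By (1), each new reference satisfies
$$L(\pi)\le L(g)+\operatorname{dist}(g,h_*)\le2L(g)+\nu.\tag{10}$$
Let $a_r$ be the expected error of the $r$-th $g$. Lemma 2 and (10) give
$$a_{r+1}\le(1+2\eta')\nu+2\eta'a_r+O\!\left(\frac{\Lambda^5du}{\eta^2mn}\right).$$
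Since $a_1\le1$ and $2\eta'\le1/2$, it follows that
$$\mathbb E\,L(g_k)\le(1+8\eta')\nu+O\!\left(\frac{\Lambda^5du}{\eta^2mn}\right)+T^{-2}.$$
This also holds if $u<2$, since then $g_k=h_*$.

Apply this bound at $k=k_*$, conditionally on Steps 1 and 2 and on $\tau$. With (7) and (9), we obtain
$$\mathbb E\min_kL(g_k)\le(1+8\eta')\nu+O\!\left(\frac{\Lambda^5d}{\eta^2m}\Big(\sqrt\nu+\frac1m\Big)\right).\tag{11}$$
The last term absorbs the failure probability $T^{-2}$.

**Step 4. Selection.** For any two distinct candidates $g,g'$, query $O(\Lambda/\eta^2)$ uniformly random pairs on which they differ. With high probability, this estimates
$$\frac{L(g)-L(g')}{\operatorname{dist}(g,g')}$$
to within $\eta'$. Set the estimate to zero when $g=g'$. Return the candidate $\hat h$ whose largest estimate is smallest.

All estimates for the best candidate $g_*$ are at most $\eta'$, so the same holds for $\hat h$. By (1),
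$$L(\hat h)-L(g_*)\le2\eta'\big(L(\hat h)+L(g_*)\big).$$
Hence $L(\hat h)\le(1+8\eta')L(g_*)$. Since $(1+8\eta')^2\le1+\eta$, inequality (11) gives the stated error bound.

The four steps always use at most $\Lambda^{O(1)}(m+d+\eta^{-2})$ comparisons. This is at most $T$ when $C_1$, and then $C$, are chosen large enough. ∎

## C Lower bounds

### C.1 Proof of Theorem 2

Both constructions use the familiar difficulty of finding the one positive point among points in convex position (Dasgupta, 2004). We draw the instance at random and bound the average error, so we may assume that the learner is deterministic.

**Step 1. Hidden positions.** Let $K=\lfloor(d-1)/2\rfloor\ge d/4$ and $k=\lceil16T/K\rceil$. Then $k\ge16$ and $Kk\le17T$. A *position* is a pair $(b,a)\in[K]\times[k]$. In each row $b$, mark one position $(b,a_b)$, uniformly and independently. Define
$$f(b,a)=1-2(a-a_b)^2=(1-2a_b^2)+4a_b\,a-2a^2.$$
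This equals 1 at marked positions and lies in $[-2k^2,-1]$ elsewhere.

Any score of the form "known number plus known multiple of $f(b,a)$" is linear in $2K+1\le d$ known features. There are two coordinates for each row, with weights $1-2a_b^2$ and $4a_b$, and one coordinate with weight 1 for the known terms. We take $\mathcal H$ to be any class containing the resulting orderings.

In both constructions, a comparison tells the learner no more about the marks than whether each of two positions is marked. We reveal this information and call these positions *probed*. A row is *open* at the end if its mark is unprobed and at most $k/2$ of its positions are probed.

At most $4T/k\le K/4$ rows have more than $k/2$ probed positions. A probe made after at most $k/2$ misses in its row finds the mark with probability at most $2/k$. Such probes therefore find at most $4T/k\le K/4$ marks in expectation. The expected number of open rows is thus at least $K/2$.

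In an open row, the mark is uniform over at least $k/2\ge2$ unprobed positions. So any list of guesses about which positions of that row are marked contains at least one error in expectation.

**Step 2. The case $\bar\nu<T^{-2}$.** Give the $r$-th position $(b,a)$ two items, with scores $5k^2r$ and $5k^2r+f(b,a)$. The annotator follows these scores, so $\nu=0$.

The order of items from different positions is known in advance. The order within a position says exactly whether it is marked. By Step 1, the learner errs on at least $K/2$ pairs in expectation. Since $n=2Kk\le34T$,
$$\mathbb E\,R(\hat h)\ge K/n^2=\Omega(d/T^2).$$
In this case $d/T^2$ dominates both $d\sqrt{\bar\nu}/T$ and $\bar\nu$, so both claims follow.

**Step 3. The case $\bar\nu\ge T^{-2}$.** Give each position $M=4T$ items. Call the set of these items $Z$, and let $z=KkM$ be its size. Add a set $G$ of further items so that $n=\lceil z/\sqrt{\bar\nu}\rceil\ge2z$. Let $h$ be the linear ordering with scores
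$$2nf(b,a)+i\quad\text{for }i\in Z\text{ at position }(b,a),\qquad\qquad i\quad\text{for }i\in G.$$
It puts the unmarked items below $G$ and the marked items above $G$. Both $G$ and the marked items are sorted by index.

The true ordering agrees with $h$, except that it sorts the unmarked items by independent uniform priorities. Hence
$$\nu\le R(h)\le(z/n)^2\le\bar\nu.$$
The ordering $h$ errs in expectation on exactly half of the $P=\binom{z-KM}2$ pairs of unmarked items. In particular, $\mathbb E\,R(h)=\Omega(\bar\nu)$.

With each comparison, reveal also the priorities of the items involved. These are independent of the marks. At most $2Tz$ pairs in $Z$ contain an item whose priority is revealed. On every other pair of unmarked items, the learner errs with probability $1/2$. This contributes at least $P/2-Tz$ errors in expectation.

A prediction for a pair in $Z\times G$ is a guess about whether a position is marked. By Step 1, these pairs contribute at least $(K/2)M(n-z)$ errors in expectation. Therefore
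$$\mathbb E\big[R(\hat h)-R(h)\big]\ge\frac{KMn/4-Tn/2}{\binom n2}\ge\frac{KM}{4n}=\frac{z}{4kn}\ge\frac{\sqrt{\bar\nu}}{8k}=\Omega\!\left(\frac{d\sqrt{\bar\nu}}T\right).$$
In this case $d\sqrt{\bar\nu}/T\ge d/T^2$, so the first claim follows. The second follows from $\mathbb E\,R(\hat h)\ge\mathbb E\,R(h)$. In both constructions, $n$ and $N$ are polynomial in $T$. ∎

### C.2 Related lower bounds

**Unbounded precision.** The following argument uses the scaling idea of Kane et al. (2017). Take one item per position and $|G|=|Z|$. Give item $i$ at the $r$-th position the score $2n(4k^2)^rf(b,a)+i$, give $i\in G$ the score $i$, and let the annotator follow these scores. The order among unmarked items, and among marked ones, is now determined by $r$. So Step 1 applies, and the pairs in $Z\times G$ force error $\Omega(d/T)$ although $\nu=0$. Here $\log N=O(T\log T)$.

**Uniform sampling.** Take $n=8T$ items. Give $d-1$ of them their own coordinate, which independently sends the item to the top or the bottom with equal probability. Uniform sampling misses each such item with probability at least $3/4$, and so has error $\Omega(d/T)$.

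**Budgets below $d$.** With $n=d$ and $x_i=e_i$, every ordering is linear. If $T\le d/4$, at least half of the items are never compared, and the error on a random ordering is $\Omega(1)$.

## D Proofs of the corollaries

**Corollary 1.** Answer each query of Algorithm 1 by a majority vote over $r$ comparisons, where $r$ is the smallest odd integer with $r\ge\Delta^{-2}\ln T$. By Hoeffding's inequality, the vote is wrong with probability at most $T^{-2}$ on every pair with margin at least $\Delta$. The simulated annotator thus satisfies $|L(h)-R(h)|\le\phi+T^{-2}$ for all $h$. Now apply Theorem 1 with budget $\lfloor T/r\rfloor$. ∎

**Corollary 2.** Break ties by giving each item an independent uniform tag. On the pool, the ordering of $\theta$ is induced by the score $(n+1)\theta^\top x_i$ plus the rank of the tag of $i$. These orderings satisfy Assumption 1 in dimension $d+1$ with bound $(n+1)N$.

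Run Algorithm 1, and let $\hat\theta$ be a vector whose ordering is closest to $\hat h$. As in (10), its error on the pool is at most $2L(\hat h)+\nu$. Moreover, $\mathbb E\nu\le\nu_{\rm pop}$, and hence $\mathbb E\sqrt\nu\le\sqrt{\nu_{\rm pop}}$.

For fixed $\theta$, the pool error $L(\theta)$ is a U-statistic with kernel in $[0,1]$ and mean $L_{\rm pop}(\theta)$. Its moment generating function is at most that of an average of $\lfloor n/2\rfloor$ independent copies of the kernel (Hoeffding, 1963, Section 5). The multiplicative Chernoff bound and a union bound over the $(2N+1)^d$ vectors give
$$\mathbb E\max_\theta\big[L_{\rm pop}(\theta)-(1+\eta)L(\theta)\big]=O\big(d\Lambda/(\eta n)\big).$$
Combining these bounds with Theorem 1, and rescaling $\eta$ by a constant, completes the proof. ∎
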